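# Testing Generalized Additive Structure at a Cost Independent of Dimension and Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many queries are needed to test whether a black-box function of $n$ features is a generalized additive model of order $d$, that is, a sum of terms that each involve at most $d$ features. For $d=1$, the cost is known to be independent of both $n$ and the number of values a feature can take. For $d\ge2$, the best known bound grows exponentially with the number of values. We remove this dependence. For every product distribution and every abelian group of outputs, a simple test with $2^{d+1}$ queries rejects with probability within a factor $2^{O(d)}$ of the distance to the class. Together with a lower bound, this shows that the query complexity is $2^{\Theta(d)}/\varepsilon$. The main tool is an agreement theorem for product spaces whose loss is singly exponential in $d$. We also test any prescribed interaction structure of bounded degree with $O(1/\varepsilon)$ queries, and we show that no dimension-free tester exists when the features may be arbitrarily dependent.

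## 1 Introduction

Learning an additive model and checking that a function is additive are tasks of very different sizes. A learner must fill in a table for every feature, so its work grows with the number of features and with the number of values each can take. A tester, in the sense of Goldreich et al. (1998), pays for neither. Four queries detect a failure of additivity with probability proportional to the size of the failure (Dinur and Golubev, 2019; Bogdanov and Prakriya, 2021).

Many useful models, however, contain interactions. A risk score may have one term for dose and weight and another for weight and age. Sums of terms on at most $d$ features are used as interpretable predictors (Lou et al., 2013) and as utility functions (Bacchus and Grove, 1995). In learning theory they are known as sums of $d$-juntas. For this class, the best known tester makes $s^{O(s^2d)}$ queries when each feature takes $s$ values (Amireddy et al., 2023). It has remained open whether any dependence on $s$ is needed once $d\ge 2$.

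The question matters because numerical and categorical features often take a great many values. It also presents a real obstacle. Analyses of low-degree tests usually rely on the nearest low-degree function being unique, but two models of order $d$ can differ on only an $s^{-d}$ fraction of inputs.

We show that no dependence on $s$ is needed. Specifically, we (i) prove an agreement theorem for arbitrary product spaces with loss $2^{O(d)}$; (ii) use it to show that the distance to the class is determined, up to a factor $2^{O(d)}$, by restrictions to the hybrids of two random inputs; and (iii) deduce that a test with $2^{d+1}$ queries is sound for all alphabets, product distributions and groups. We then give a lower bound of the same form, extend the test to prescribed interaction structures, and show that the product assumption cannot simply be dropped.

### 1.1 Related work

For binary features, sums of $d$-juntas are the polynomials of degree at most $d$. Over $\mathbb Z_2$ they were tested by Alon et al. (2005), and Bhattacharyya et al. (2010) obtained the optimal bound $O(2^d+1/\varepsilon)$. Bafna et al. (2020) treated arbitrary fields. Amireddy et al. (2023) extended their method to abelian groups and to alphabets of bounded size. Our Lemma 4, which concerns the Boolean cube, follows these last two papers. We prove it in full because we need its dependence on $d$.

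For $d=1$ and large alphabets, Dinur and Golubev (2019) treated $\mathbb Z_2$ by restricting to two-point cubes and applying a direct product theorem (Dinur and Steurer, 2014). Bogdanov and Prakriya (2021) treated all abelian groups. The case $d=1$ of our test is the Diamond test, which Dinur and Golubev proposed and Westover et al. (2025) analyzed over $\mathbb Z_2$.

Closest in method is the work of Dinur, Filmus and Harsha (2019). They prove an agreement theorem for hypergraphs, with loss $O_d(1)$, and use it to carry the $\mathbb Z_2$ test to the biased Boolean cube. We take from them the plan of decoding on cubes and then joining the results. We also use their idea of freezing part of the input and counting minimal disagreements. Our agreement theorem differs in two ways. First, it holds on every product space. Second, it replaces their hypergraph pruning lemma with a maximal inequality that is applied to all levels at once. Errors therefore do not compound from level to level, which gives the singly exponential loss.

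Finally, under *squared* loss, interactions can be measured through the functional ANOVA decomposition (Hooker, 2004; Liu and Owen, 2006). That approach does not control the probability of disagreement, which is the distance used here and in the testing literature above.

## 2 Setup and notation

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be a product of finite sets, let $\mu$ be a product distribution on $\mathcal X$, let $G$ be an abelian group, and let $d\ge1$. No upper bound below depends on the sizes of the $\mathcal X_i$. We write $x_S$ for the coordinates of $x$ in $S\subseteq[n]$.

**Definition 1 (Order and distance).** The class $\mathcal J_d$ consists of the functions $\sum_{|S|\le d}g_S(x_S)$, where the $g_S$ are arbitrary $G$-valued tables. For $f:\mathcal X\to G$, put
$$\delta(f)=\min_{g\in\mathcal J_d}\Pr_{x\sim\mu}[f(x)\ne g(x)].$$

An *$\varepsilon$-tester* may sample from $\mu$ and query $f$. With probability at least $2/3$, it must accept if $f\in\mathcal J_d$ and reject if $\delta(f)>\varepsilon$.

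For $a,b\in\mathcal X$, the *hybrid* $a^{S\leftarrow b}$ equals $b$ on $S$ and $a$ elsewhere. The difference $f(a^{S\leftarrow b})-f(a)$ is the contribution of the features in $S$ when the others are held fixed. Taking such differences repeatedly measures interaction.

**Definition 2 (Contrast).** For disjoint $S_1,\dots,S_r\subseteq[n]$, write $S_J=\bigcup_{j\in J}S_j$ and put
$$\Delta_{S_1,\dots,S_r}f(a,b)=\sum_{J\subseteq[r]}(-1)^{r-|J|}f(a^{S_J\leftarrow b}).$$

We identify points of the cube $\{0,1\}^m$ with subsets of $[m]$. By Möbius inversion, every $h:\{0,1\}^m\to G$ has a unique expansion $h(y)=\sum_S c_Sy^S$, where $y^S=\prod_{i\in S}y_i$ and $c_S\in G$. Its *degree* is the largest $|S|$ with $c_S\neq0$. Degree at most $d$ is the same as being a sum of $d$-juntas, so it is preserved when variables are fixed, negated or identified. We write $\operatorname{dist}(h)$ for the distance from $h$ to the functions of degree at most $d$, under the uniform distribution.

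**Lemma 1 (Two facts about the cube).**

1. A nonzero function of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube.
2. A function of degree greater than $d$ has a nonzero alternating sum on some face of dimension $d+1$.

*Proof.* For (1), take an inclusion-maximal $S$ with $c_S\ne0$. Fixing the variables outside $S$ leaves this coefficient unchanged, so each of the resulting faces contains a nonzero value. For (2), take $c_S\ne0$ with $|S|>d$. This coefficient is an alternating sum over a face of dimension $|S|$, and hence a signed sum of alternating sums over faces of dimension $d+1$. ∎

## 3 Statement and explanation of the main theorem

The test exchanges random groups of features between two random inputs.

> **Algorithm 1: Partition test**
>
> 1. Draw $a,b\sim\mu$ independently.
> 2. Place each feature independently and uniformly in one of $d+1$ groups $S_1,\dots,S_{d+1}$.
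> 3. Query the $2^{d+1}$ hybrids, and accept if and only if $\Delta_{S_1,\dots,S_{d+1}}f(a,b)=0$.

Let $\rho(f)$ be the probability that the test rejects.

**Theorem 1 (Soundness and completeness).** There is an absolute constant $C$ such that, for all $n,d,\mathcal X,\mu,G$ and $f$,
$$2^{-Cd}\,\delta(f)\ \le\ \rho(f)\ \le\ 2^{d+1}\,\delta(f).$$

The second inequality is easy. A term on at most $d$ features misses some group $S_j$, so its contributions for $J$ and $J\cup\{j\}$ cancel. Every member of $\mathcal J_d$ is therefore accepted. Each query has law $\mu$, and a union bound gives the claim.

For example, take $d=2$. The function $x_1x_2+x_2x_3+x_1x_3$ always passes. The function $x_1x_2x_3$ has contrast $\prod_{i\le3}(b_i-a_i)$ whenever the three features fall in different groups.

The first inequality is the substance of the theorem. It follows from Theorems 3 and 4 below.

## 4 An agreement theorem for product spaces

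Suppose that each input $x$ comes with a proposed label $c_S(x)$, from an arbitrary set, for every $S$ with $|S|\le d$. We would like $c_S(x)$ to depend only on $x_S$. The following quantity measures how far this fails locally.

**Definition 3 (Disagreement).** Draw a uniformly random $T\subseteq[n]$ and independent $x,z\sim\mu$, and let $x'=z^{T\leftarrow x}$. Put
$$\eta(c)=\Pr\bigl[c_S(x)\ne c_S(x')\text{ for some }S\subseteq T,\ |S|\le d\bigr].$$

**Theorem 2 (Agreement).** Let $F_S(\sigma)$ be a most probable value of $c_S(x)$ given $x_S=\sigma$. Then
$$\Pr_{x\sim\mu}\bigl[c_S(x)\ne F_S(x_S)\text{ for some }|S|\le d\bigr]\le 2^{5d+8}\,\eta(c).$$

The conclusion covers all the sets $S$ simultaneously, although there are roughly $n^d$ of them.

*Proof sketch (complete proof in Appendix B).* Freeze half of the coordinates and decode the sets in the other half in order of size. A first error at a set $A$ usually yields two inputs whose disagreements all contain $A$. Any one pair of inputs has this property for at most $2^d$ sets $A$, so these errors can be summed without a factor that depends on $n$. The remaining errors are bounded by a maximal inequality. Finally, at most $4^d$ choices of the frozen half cover every $S$. ∎

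## 5 The two-point principle

Two inputs $a,b$ span a Boolean cube of hybrids. On this cube, unique decoding holds however large the alphabets are.

**Definition 4 (Two-point distance).** Let $f_{ab}(y)=f(a^{y\leftarrow b})$ for $y\in\{0,1\}^n$, and put $\tau(f)=\mathbb E_{a,b\sim\mu}\operatorname{dist}(f_{ab})$.

**Theorem 3 (Two-point principle).** $\tau(f)\le\delta(f)\le2^{7d+11}\,\tau(f)$.

*Proof sketch (complete proof in Appendix C).* Fix a reference input $a$ and decode $f_{ab}$ to a polynomial. If $b$ and $b'$ agree on $T$, their cubes share a face, so the decoded coefficients inside $T$ usually agree. Theorem 2 turns these coefficients into tables $F_S(b_S)$ whose sum approximates $f(b)$. ∎

**Theorem 4 (The test controls the two-point distance).** $\tau(f)\le2^{O(d)}\rho(f)$.

*Proof sketch (complete proof in Appendix D).* On the cube, distance is detected by merging the variables into $O(d)$ random blocks. These blocks have unequal sizes, but a contrast with arbitrary group sizes is a signed sum of $2^{O(d)}$ contrasts distributed as in Algorithm 1. ∎

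Theorems 3 and 4 together prove Theorem 1.

## 6 Implications and applications

### 6.1 The query complexity of testing

Repeating Algorithm 1 $O(2^{Cd}/\varepsilon)$ times gives the first part of the next result. The second part is proved in Appendix E.

**Theorem 5 (Query complexity).** Let $0<\varepsilon\le1/8$.

1. There is a nonadaptive $\varepsilon$-tester for $\mathcal J_d$ that makes $2^{O(d)}/\varepsilon$ queries and never rejects a member of $\mathcal J_d$.
2. For $G=\mathbb Z_2$ and the uniform distribution on a suitable $\mathcal X$, every $\varepsilon$-tester makes $\Omega(2^d/\varepsilon)$ queries, even if it is adaptive and has two-sided error.

Large alphabets thus do have a cost, since the bound $O(2^d+1/\varepsilon)$ for binary features no longer holds. That cost stays bounded as the alphabets grow.

### 6.2 Testing a prescribed interaction structure

Often one wants to check a particular decomposition, such as a utility function with one term for each node of a graph together with its neighbors. Let $\mathcal H$ be a nonempty family of *scopes* $H\subseteq[n]$, each of size at most $d$. Let $\mathcal J_{\mathcal H}$ be the class of sums $\sum_{H\in\mathcal H}g_H(x_H)$.

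**Theorem 6 (Prescribed structure).** Suppose each feature shares a scope with at most $\Gamma$ others, where $\Gamma\ge2$. Then $\mathcal J_{\mathcal H}$ has a nonadaptive $\varepsilon$-tester with one-sided error that makes $(d\Gamma)^{O(d)}/\varepsilon$ queries, under every product distribution.

The proof is in Appendix F. For bounded $d$ and $\Gamma$, the whole decomposition is checked with $O(1/\varepsilon)$ queries, without estimating any of its terms.

### 6.3 Dependent features

In *distribution-free* testing (Halevy and Kushilevitz, 2007), an arbitrary unknown distribution replaces $\mu$, both for sampling and for measuring distance. Here the dimension reappears.

**Theorem 7 (Dependent features).** The class $\mathcal J_d$ has a distribution-free $\varepsilon$-tester with $O(n^d/\varepsilon)$ queries. For $n>d$, $G=\mathbb Z_2$ and sufficiently large alphabets, every distribution-free $\frac14$-tester uses $\Omega\bigl(\binom nd^{1/2}\bigr)$ samples and queries in total.

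The proof is in Appendix G.

## 7 Conclusion

Under any product distribution, generalized additive structure of order $d$ can be tested at a cost that depends only on $d$ and $\varepsilon$, and the worst-case cost is $2^{\Theta(d)}/\varepsilon$. Two quantitative questions remain. We have not determined the base of the exponential, and our distribution-free bounds leave a gap between $n^{d/2}$ and $n^d$. It would also be useful to know which structured forms of dependence among the features still permit a dimension-free test.

# Supplementary Material

## A Some notes on scope

First, Algorithm 1 does not need to know $\mu$ or the alphabets. It uses only two samples and their hybrids.

Second, the test checks exact equality in $G$. The distance $\delta$ allows arbitrarily large errors on a small set of inputs. It does not allow small errors on all inputs.

Third, an exponential loss in Theorem 1 is unavoidable for this test. Take $n=d+1$, large alphabets, the uniform distribution and a random $\mathbb Z_2$-valued $f$. Then $\delta(f)$ is close to $1/2$. The test can reject only when every group is nonempty, which has probability $(d+1)!/(d+1)^{d+1}=2^{-\Omega(d)}$. Our proof gives $C=2000$. Almost all of this comes from Appendix D, and we have not optimized it.

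## B Proof of the agreement theorem

We use the orthogonal decomposition on product spaces (O'Donnell, 2014, Section 8.3). It writes every real function as $\psi=\sum_S\psi_S(x_S)$, where the components are orthogonal and $\mathbb E[\psi\mid x_A]=\sum_{S\subseteq A}\psi_S$.

**Lemma 2 (Maximal inequality).** For every event $E$ in a product space,
$$\Pr_x\bigl[\Pr[E\mid x_A]\ge\tfrac12\text{ for some }|A|\le d\bigr]\le2^{d+2}\Pr[E].$$

*Proof.* Decompose $\psi=1_E$. By Cauchy–Schwarz, $\Pr[E\mid x_A]^2\le2^d\sum_{S\subseteq[n]}\psi_S(x_S)^2$ whenever $|A|\le d$. The sum does not depend on $A$ and has expectation $\Pr[E]$. Apply Markov's inequality. ∎

*Proof of Theorem 2.* Write $\eta=\eta(c)$. All sets called $S$ or $A$ have size at most $d$.

**Step 1: counting minimal disagreements.** Let $T\subseteq[n]$ and $U=[n]\setminus T$. For $A\subseteq U$, define
$$\varphi_A(x)=(c_S(x))_{S\subseteq T\cup A}.$$
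Draw $x,x'\sim\mu$ that are equal on $T\cup A$ and independent elsewhere. Call the pair *critical* for $(T,A)$ if $\varphi_A(x)\ne\varphi_A(x')$, but $\varphi_{A'}(x)=\varphi_{A'}(x')$ for every $A'\subsetneq A$. Let $q(T,A)$ be the probability of this event. We claim that, for uniform $T$,
$$\mathbb E_T\sum_{A\subseteq U}q(T,A)\le2^d\eta.\tag{1}$$

With $I=T\cup A$, the left side is $2^{-n}\sum_I\sum_{A\subseteq I}q(I\setminus A,A)$. Fix $I$ and a pair that is equal on $I$. If the pair is critical for some $(I\setminus A,A)$, then $c_S(x)\neq c_S(x')$ for some $S\subseteq I$. Fix one such $S$. Every $A$ for which the pair is critical lies inside $S$, since otherwise $A'=A\cap S$ would be a proper subset of $A$ with $\varphi_{A'}(x)\ne\varphi_{A'}(x')$. So there are at most $2^d$ such sets $A$, and (1) follows.

**Step 2: decoding with $T$ frozen.** Fix $T$ and condition on $x_T=z_T$, which leaves a product space on $U$. We define values $\Phi_A(\sigma)$, for $A\subseteq U$, by recursion on $|A|$. Say that $x$ *passes* $A$ if $\varphi_A(x)=\Phi_A(x_A)$. Say that $x$ *reaches* $A$ if it passes every proper subset of $A$. Let $\Phi_A(\sigma)$ be a value $v$ that maximizes
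$$p_v=\Pr[x\text{ reaches }A\text{ and }\varphi_A(x)=v\mid x_A=\sigma].$$
Call $(A,\sigma)$ *reliable* if $p=\sum_vp_v>1/2$. Let $E$ be the event that, for some $A$ with $(A,x_A)$ reliable, $x$ reaches $A$ but does not pass it.

Two independent points with $x_A=\sigma$ form a critical pair if both reach $A$ and their values of $\varphi_A$ differ. This has probability
$$\sum_vp_v(p-p_v)\ge p\,\bigl(p-\max_vp_v\bigr).$$
The last factor is the conditional probability of reaching $A$ without passing it, and $p>1/2$ when $(A,\sigma)$ is reliable. Hence
$$\Pr[E]\le2\sum_{A\subseteq U}q(T,A\mid z_T),\tag{2}$$
where $q(T,A\mid z_T)$ is the probability of a critical pair given $x_T=z_T$.

Now suppose that $x\notin E$ fails to pass some set. It reaches an inclusion-minimal such set, so that set is unreliable at $x$. Choose an inclusion-minimal $A$ for which $(A,x_A)$ is unreliable.

Consider any $x'$ with $x'_A=x_A$ that does not reach $A$. It reaches, but does not pass, some $A'\subsetneq A$. The pair $(A',x'_{A'})=(A',x_{A'})$ is reliable by the choice of $A$, so $x'\in E$. Since $(A,x_A)$ is unreliable, it follows that $\Pr[E\mid x_A]\ge1/2$. Lemma 2 and (2) now give
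$$\Pr[x\text{ fails to pass some }A]\le(1+2^{d+2})\Pr[E]\le2^{d+4}\sum_{A\subseteq U}q(T,A\mid z_T).$$

For $S\subseteq U$, let $F_S^{T,z}$ be the entry of $\Phi_S$ indexed by $S$. Average over uniform $T$ and independent $x,z\sim\mu$. By (1),
$$\Pr\bigl[c_S(x^{T\leftarrow z})\ne F^{T,z}_S(x_S)\text{ for some }S\subseteq U\bigr]\le2^{2d+4}\eta.\tag{3}$$

**Step 3: covering all sets.** The points $x$ and $x^{T\leftarrow z}$ are equal on the uniformly random set $U$ and independent elsewhere. Their labels inside $U$ therefore agree except with probability $\eta$. Together with (3), this gives
$$\Pr\bigl[c_S(x)\ne F^{T,z}_S(x_S)\text{ for some }S\subseteq U\bigr]\le2^{2d+5}\eta.\tag{4}$$

Color the coordinates independently and uniformly with $2d$ colors. Each choice of $d$ colors determines a uniformly random set $U$, and every $S$ lies inside one of these sets. Take a union bound in (4) over the at most $4^d$ choices. Then fix a coloring and a point $z$ that do at least as well as the average. Assigning each $S$ to one $U$ that contains it gives tables $F'_S(x_S)$ for which the event
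$$E'=\{x: c_S(x)\ne F'_S(x_S)\text{ for some }S\}$$
has probability at most $2^{4d+5}\eta$.

**Step 4: most probable values.** If $\Pr[E'\mid x_S]<1/2$, then $F_S(x_S)=F'_S(x_S)$. By Lemma 2, the tables $F_S$ err with probability at most $(1+2^{d+2})\Pr[E']\le2^{5d+8}\eta$. ∎

## C Proof of the two-point principle

*Proof of Theorem 3.* A member of $\mathcal J_d$ has degree at most $d$ on every cube of hybrids, and every hybrid has law $\mu$. Hence $\tau(f)\le\delta(f)$.

For the other direction, suppose first that $\operatorname{dist}(f_{ab})<2^{-d-1}$. Let $P_{ab}$ be the nearest function of degree at most $d$, which is unique by Lemma 1(1). For all other pairs, let $P_{ab}=0$. With $y$ uniform,
$$\xi:=\Pr_{a,b,y}[f_{ab}(y)\ne P_{ab}(y)]\le2^{d+1}\tau(f).$$

Exchanging $a_i$ and $b_i$ preserves the law of $(a,b)$. It negates the $i$th variable of $f_{ab}$ and, by uniqueness, that of $P_{ab}$. Therefore
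$$\Pr_{a,b}[f_{ab}(y)\ne P_{ab}(y)]=\xi\quad\text{for every fixed }y.\tag{5}$$

For each $a$, let $c^a_S(b)$ be the coefficient of $y^S$ in $P_{ab}$. Draw $T$ and a pair $b,b'$ as in Definition 3, and let $y$ be a uniform subset of $T$. Then $f_{ab}(y)=f_{ab'}(y)$, so (5) gives
$$\Pr[P_{ab}(y)\ne P_{ab'}(y)]\le2\xi.$$
If $c^a_S(b)\ne c^a_S(b')$ for some $S\subseteq T$, then $P_{ab}-P_{ab'}$ is a nonzero function on the face $\{y\subseteq T\}$. By Lemma 1(1), it is nonzero on at least a $2^{-d}$ fraction of that face. Hence $\mathbb E_a\,\eta(c^a)\le2^{d+1}\xi$.

Let $F^a_S$ be the tables given by Theorem 2, and put $F^a(b)=\sum_SF^a_S(b_S)$. This is a member of $\mathcal J_d$. When all the labels of $b$ agree with these tables, $F^a(b)=P_{ab}([n])$. Also $f(b)=f_{ab}([n])$. Applying (5) with $y=[n]$, we obtain
$$\delta(f)\le\mathbb E_a\Pr_b[F^a(b)\ne f(b)]\le\xi+2^{5d+8}\,2^{d+1}\xi\le2^{7d+11}\tau(f).\qquad∎$$

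## D Proof that the test controls the two-point distance

We need two lemmas. For a probability vector $w=(w_0,\dots,w_{d+1})$, let $\rho_w(f)$ be the rejection probability when each feature independently joins $S_j$ with probability $w_j$, and joins no group with probability $w_0$.

**Lemma 3 (Changing the group sizes).** For every $w$, we have $\rho_w(f)\le4^{d+1}\rho(f)$.

*Proof.* Put $r=d+1$. Suppose first that $w_j\le1/r$ for all $j\geq1$. Add each ungrouped feature to group $j$ with probability $(1/r-w_j)/w_0$. This produces groups $S_j^+\supseteq S_j$ distributed as in Algorithm 1. For an independent $z\sim\mu$,
$$\Delta_{S_1,\dots,S_r}f(a,b)=\sum_{J\subseteq[r]}(-1)^{r-|J|}\,\Delta_{S_1^+,\dots,S_r^+}f\bigl(z,\,a^{S_J\leftarrow b}\bigr).$$
To see this, expand the right side. A hybrid that takes some group $S_j^+$ from $z$ does not depend on whether $j\in J$, so it cancels. The remaining hybrids give the left side. Each of the $2^r$ contrasts on the right is distributed as in Algorithm 1, so $\rho_w\le2^r\rho$.

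For general $w$, split $S_j$ into $m_j=\max(1,\lceil rw_j\rceil)$ pieces, assigning its features independently and uniformly. Replace $a$ by $b$ one piece at a time. By telescoping, the contrast is a sum of $\prod_jm_j$ contrasts, each using one piece of every group. The base point of such a contrast is $a$ with the earlier pieces taken from $b$. Given the pieces, this point has law $\mu$ and is independent of the values of $b$ on the current pieces. The first case therefore applies to each summand. Finally, $\sum_jm_j\le2r$, so $\prod_jm_j\le2^r$. ∎

The second lemma concerns the cube alone. Its proof follows Bafna et al. (2020) and Amireddy et al. (2023), with an induction that goes back to Bhattacharyya et al. (2010). Put
$$t=100d,\qquad k=4t,\qquad\alpha_0=2^{1-t},\qquad\alpha_1=2^{-t}/t.$$

For $m\ge k$, draw an ordered partition $(B_1,\dots,B_k)$ of $[m]$ as follows. The block sizes are uniform among the $\binom{m-1}{k-1}$ vectors of positive integers with sum $m$, and the partition is uniform given its sizes. Draw $x\in\{0,1\}^m$ uniformly and independently. For $h:\{0,1\}^m\to G$, let $R(h)$ be the probability that the function
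$$y\mapsto h(x\oplus B_y),\qquad y\in\{0,1\}^k,\quad B_y=\textstyle\bigcup_{l\in y}B_l,$$
has degree greater than $d$.

**Lemma 4 (Testing on the cube).** $\operatorname{dist}(h)\le(2e^{2t}/\alpha_1)\,R(h)$.

*Proof.* **Small distance.** We first show that $R(h)\ge\alpha/2$ whenever $0<\alpha=\operatorname{dist}(h)\le\alpha_0$. Let $g$ be a nearest function of degree at most $d$, and let $E=\{h\ne g\}$. Draw $y$ uniformly and put $Y=B_y$. Given its size, $Y$ is a uniform subset of $[m]$.

Given $|y|=j$ with $0<j<k$, the size $|Y|$ is distributed as the $j$th smallest of $k-1$ cut points drawn without replacement from $[m-1]$. Hence
$$\Pr[|Y|=u]\le\frac{k-1}{m-1}\le\frac km\qquad(0<u<m).\tag{6}$$
If $|Y|<m/4$, then either $|y|\le3k/8$, or more than $3k/8$ cut points lie below $m/4$. The expected number of such cut points is at most $k/4$. By Hoeffding's (1963) inequality, which also holds without replacement, each event has probability at most $e^{-k/32}$. By symmetry,
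$$\Pr\bigl[|Y|\notin[m/4,3m/4]\bigr]\le4e^{-k/32}.\tag{7}$$

Let $\theta(u)=\Pr[x\in E,\ x\oplus Y\in E\mid |Y|=u]$. The small-set expansion theorem (O'Donnell, 2014, Section 9.5) states that if each bit of a uniform point is flipped independently with probability $p$, then both points lie in $E$ with probability at most $\alpha^{2/(1+|1-2p|)}$. (The case $p>1/2$ follows from the case $1-p$ by the Fourier formula for this probability.) Thus
$$\sum_u\binom mu p^u(1-p)^{m-u}\,\theta(u)\le\alpha^{8/7}\qquad(1/8\le p\le7/8).$$

For $u\in[m/4,3m/4]$, the distribution $\mathrm{Beta}(u+1,m-u+1)$ has mean in $[1/4,3/4]$ and variance at most $1/(4m)$. By Chebyshev's inequality, it gives mass at least $3/4$ to $[1/8,7/8]$. So
$$\int_{1/8}^{7/8}\binom mu p^u(1-p)^{m-u}\,dp\ge\frac{3}{4(m+1)}\ge\frac1{2m}.$$
Integrating the previous inequality gives $\sum_{m/4\le u\le3m/4}\theta(u)\le2m\alpha^{8/7}$. With (6) and (7), we obtain
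$$\Pr[x\oplus Y\in E\mid x\in E]\le4e^{-k/32}+2k\alpha^{1/7}\le4e^{-12d}+800d\,2^{-14d}\le2^{-d-1}.$$

Condition on $x\in E$. By Markov's inequality, with probability at least $1/2$ the function $y\mapsto(h-g)(x\oplus B_y)$ is nonzero on less than a $2^{-d}$ fraction of points. It is nonzero at $y=\emptyset$, so its degree then exceeds $d$ by Lemma 1(1). This proves $R(h)\ge\alpha/2$.

**Large distance.** An *identification* restricts $h$ to a subcube $x_j=x_i\oplus\beta$, where $i\ne j$ and $\beta\in\{0,1\}$. Call the pair $\{i,j\}$ *close* if one of its two identifications has distance at most $\alpha_1$. We show that if $\operatorname{dist}(h)>\alpha_0$, then fewer than $2t$ coordinates belong to close pairs.

Suppose otherwise. A minimal set of close pairs covering those coordinates is a union of disjoint stars with at least $t$ edges. Keep $t$ of the edges. We obtain a set $L$ of $t$ leaves, with centers $\pi(j)\notin L$. After negating some leaf variables, $h$ is $\alpha_1$-close on each subcube $H_j=\{x_j=x_{\pi(j)}\}$ to a function $g_j$ of degree at most $d$. On $H_j\cap H_{j'}$, the functions $g_j$ and $g_{j'}$ differ on at most a $4\alpha_1<2^{-d}$ fraction of points. They are therefore equal there.

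Put $z_j=x_j-x_{\pi(j)}$ for $j\in L$, and $z_i=x_i$ for $i\notin L$. Since $x_i^2=x_i$, every multilinear monomial in $x$ is an integer combination of multilinear monomials in $z$ of no larger degree, and conversely. The $2^m$ monomials $z^S$ therefore form a $\mathbb Z$-basis of the integer-valued functions. Consequently, $G$-valued functions have unique expansions in them, with the same notion of degree. The same holds on $H_j$ and on $H_j\cap H_{j'}$, using the monomials that avoid $j$, or both $j$ and $j'$.

Restriction to $H_{j'}$ deletes the monomials that contain $j'$. So $g_j$ and $g_{j'}$ have the same coefficient on every $z^S$ with $j,j'\notin S$. Define $g$ by giving $z^S$, for $|S|\le d$, its coefficient in $g_j$ for any $j\in L\setminus S$. Then $g$ restricts to $g_j$ on every $H_j$. These subcubes cover all but a $2^{-t}$ fraction of the cube, so
$$\operatorname{dist}(h)\le2^{-t}+t\alpha_1=\alpha_0,$$
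a contradiction.

**Induction.** For $m>k$, the quantity $R(h)$ is the average of $R$ over all identifications of $h$. Indeed, merge a uniform pair of coordinates and then partition the resulting $m-1$ coordinates. A given partition with block sizes $m_1,\dots,m_k$ arises with probability
$$\sum_l\frac{\binom{m_l}2}{\binom m2}\cdot\frac{(\prod_i m_i!)/m_l}{(m-1)!\binom{m-2}{k-1}}=\frac{\prod_im_i!}{m!\binom{m-1}{k-1}},$$
as required. The uniform choice of $\beta$ makes $x$ uniform and independent of the partition.

We claim that $\operatorname{dist}(h)>\alpha_1$ implies
$$R(h)\ge\frac{\alpha_1}2\prod_{l=k+1}^m\Bigl(1-\frac{4t^2}{l^2}\Bigr).$$
For $m=k$ we have $R(h)=1$. For $m>k$ and $\operatorname{dist}(h)\le\alpha_0$, the small-distance bound applies. Otherwise, at most a $4t^2/m^2$ fraction of pairs are close, and the induction hypothesis applies to both identifications of every other pair. This proves the claim.

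The product is at least $\exp(-8t^2/k)=e^{-2t}$. This proves the lemma when $\operatorname{dist}(h)>\alpha_1$, and the small-distance bound covers the remaining case. ∎

*Proof of Theorem 4.* By adding features with a single value, we may assume $n\ge k$. In view of Lemma 4, it suffices to bound $\mathbb E_{a,b}R(f_{ab})$. The shift by $x$ only exchanges some coordinates of $a$ and $b$. So this expectation is the probability that $y\mapsto f(a^{B_y\leftarrow b})$ has degree greater than $d$.

Compare the partition with a second one, obtained by drawing a uniform probability vector $p$ on $[k]$ and assigning the features independently according to $p$. Its block sizes are uniform among the $\binom{n+k-1}{k-1}$ vectors of nonnegative integers with sum $n$, and it is uniform given its sizes. The first law is thus bounded by the second times
$$\binom{n+k-1}{k-1}\Big/\binom{n-1}{k-1}\le\binom{2k-1}{k-1}\le4^k,$$
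where we used that the ratio decreases in $n$.

Given $p$, the alternating sum over a fixed $(d+1)$-dimensional face of $\{0,1\}^k$ is nonzero with probability $\rho_w(f)$ for some $w$. The blocks fixed at $1$ merely become part of the base point. There are at most $3^k$ faces, so Lemmas 1(2) and 3 give
$$\mathbb E_{a,b}R(f_{ab})\le12^k\,4^{d+1}\rho(f).$$
Since $k$ and $t$ are $O(d)$, the theorem follows. ∎

## E Proof of the query lower bound

*Proof of Theorem 5(2).* Let $\mathcal X=[s]\times\{0,1\}^m$. Mark each $\sigma\in[s]$ independently with probability $8\varepsilon$.

In the first experiment, every slice $f(\sigma,\cdot)$ is an independent, uniformly random polynomial of degree at most $d-1$ over $\mathbb Z_2$. Then $f\in\mathcal J_d$. In the second experiment, the marked slices are uniformly random functions instead.

Choose $m$ so large that a random function has distance at least $1/4$ from degree $d$ with probability at least $3/4$. This is possible by Hoeffding's inequality, since there are only $2^{O(m^d)}$ such polynomials. For large $s$, with probability at least $0.99$, more than a $4\varepsilon$ fraction of the slices in the second experiment have distance at least $1/4$. Every slice of a member of $\mathcal J_d$ has degree at most $d$, so in that case $\delta(f)>\varepsilon$.

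The values of a random polynomial of degree at most $d-1$ at fewer than $2^d$ points are independent and uniform, because the dual Reed–Muller code has minimum weight $2^d$. So, given the marks, a transcript in which every marked slice receives fewer than $2^d$ distinct queries has the same probability in both experiments.

A tester with $q$ queries reaches this threshold on at most $q/2^d$ slices. In the first experiment its transcript is independent of the marks, so one of these slices is marked with probability at most $8\varepsilon q/2^d$. This bounds the difference between the two acceptance probabilities, which must be at least $1/3-0.01$. Hence $q=\Omega(2^d/\varepsilon)$. ∎

## F Proof of the result on prescribed structures

*Proof of Theorem 6.* We supplement Algorithm 1 with a second test.

1. Choose $r\in[d]$ uniformly.
2. Label the features independently, using each label $j\in[r]$ with probability $1/(2r\Gamma)$ and leaving the feature unlabeled otherwise.
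3. Simultaneously erase the labels of all features that lie in a scope containing all $r$ labels. Let $B_j$ be the set of features that still have label $j$.
4. Draw a uniform $y\subseteq[n]$ and $a,b\sim\mu$. Reject if $\Delta_{B_1\cap y,\dots,B_r\cap y}f(a,b)\ne0$.

Let $\rho'$ be its rejection probability. No scope meets all of $B_1,\dots,B_r$, so members of $\mathcal J_{\mathcal H}$ pass both tests.

Let $g\in\mathcal J_d$ be nearest to $f$, and write $g_{ab}(y)=\sum_S\gamma_Sy^S$. Call $S$ *forbidden* if it lies in no scope. Let $\lambda$ be the probability over $a,b$ that $\gamma_S\ne0$ for some forbidden $S$. For fixed $a$, the coefficient $\gamma_S$ depends only on $b_S$, and $g(b)=\sum_S\gamma_S$. Deleting the forbidden terms therefore gives a member of $\mathcal J_{\mathcal H}$. Averaging over $a$ shows that $f$ is within distance $\delta(f)+\lambda$ of that class.

Fix $a,b$ and a forbidden $S$ with $\gamma_S\ne0$. Consider the event that $r=|S|$, that the elements of $S$ receive the labels $1,\dots,r$, and that all other features sharing a scope with them are unlabeled. Since $(1-1/(2\Gamma))^{r\Gamma}\ge2^{-r}$, this event has probability at least $d^{-1}(4d\Gamma)^{-d}$. On it, no label in $S$ is erased, because no scope contains all of $S$.

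The contrast of $g$ equals $\sum\gamma_{S'}y^{S'}$, summed over the sets $S'\subseteq\bigcup_jB_j$ that meet every $B_j$. On the event above, this sum includes the term for $S$. By Lemma 1(1), it is then nonzero with probability at least $2^{-d}$ over $y$. Each of the at most $2^d$ queries has law $\mu$, so
$$\rho'\ge d^{-1}(8d\Gamma)^{-d}\lambda-2^d\delta(f).$$

By Theorem 1, it follows that $\delta(f)+\lambda\le(d\Gamma)^{O(d)}(\rho(f)+\rho')$. Repeating both tests $(d\Gamma)^{O(d)}/\varepsilon$ times proves the theorem. ∎

## G Proof of the result on dependent features

*Proof of Theorem 7.* **Upper bound.** Fix any $a$, and let $g(x)$ be the sum of the coefficients of $f_{ax}$ on sets of size at most $d$. Then $g\in\mathcal J_d$, and $g=f$ whenever $f\in\mathcal J_d$. Evaluating $g(x)$ takes $O(n^d)$ queries. Comparing $f$ with $g$ on $O(1/\varepsilon)$ samples gives the tester.

**Lower bound.** Fix $n>d$, let $\mathcal X=[s]^n$, and let $s\to\infty$ through perfect squares. Put $N=s^{d+1/2}$. Independently for each $j\le N$, draw a uniform point $x^j$, a uniform $d$-element set $S_j\subseteq[n]$ and a uniform bit $v_j$. Let $\mathcal D$ be the law of $x^j$ for a uniform index $j$. Let $g=\sum_{|S|=d}g_S$ have independent uniform table entries.

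Say that $z$ *activates* $j$ if it agrees with $x^j$ on $S_j$ and on at least one further coordinate. Define
$$f(z)=g(z)+\sum_{j\text{ activated by }z}v_j.$$

A point that is independent of $(x^j,S_j)$ activates $j$ with probability at most $ns^{-d-1}$, and $Nns^{-d-1}=o(1)$. With probability $1-o(1)$, therefore, all but $o(N)$ of the points $x^j$ activate only their own index. The values of $f$ at these points are independent uniform bits. Since $|\mathcal J_d|\le2^{\binom nd s^d}=2^{o(N)}$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, the distance from $f$ to $\mathcal J_d$ under $\mathcal D$ exceeds $1/4$.

Consider a tester with at most $q\le\binom nd^{1/2}$ samples and queries, and give it $q$ samples at the start. Let $I$ be the set of sampled indices, and put
$$g'(z)=g(z)+\sum_{j\in I}v_j\,1[z_{S_j}=x^j_{S_j}].$$
The tables of $g'$ are shifts of the uniform tables of $g$. Hence $g'$ belongs to $\mathcal J_d$ and is independent of the sampled indices and of all the $(x^j,S_j,v_j)$. The tester accepts $g'$ with probability at least $2/3$, and it accepts $f$ with probability at most $1/3+o(1)$.

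The functions $f$ and $g'$ can differ at $z$ in only two ways. Either $z$ activates an index outside $I$, or the set of coordinates on which $z$ agrees with some sampled $x^j$ is exactly $S_j$. In the run on $g'$, the queries are independent of all the $S_j$ and of the unsampled points. The two runs therefore differ with probability at most
$$qNns^{-d-1}+q^2\Big/\binom nd.$$
The first term is $o(1)$, so $q^2\ge(1/3-o(1))\binom nd$. ∎
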